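# The Limit of Hereditary Tests for Rectilinear Full Sets in General Position

Claude

*Autonomous unpublished manuscript*

Practical exact algorithms for rectilinear Steiner minimal trees first list the subsets of terminals that might span a full component, using tests to discard the others. Call a test *hereditary* if a discarded subset stays discarded when terminals are added. The usual empty-region, bottleneck, and length tests are of this kind. We construct $n$ terminals in general position on which at least $4^{\lfloor (n-1)/5\rfloor}$ candidates survive every hereditary test that never discards a full set of an optimal tree. We also give five easily checked conditions that leave $O(n^3 4^{n/5})$ candidates on every input in general position. For such inputs, the worst-case growth rate under the best test of this kind is therefore exactly $4^{1/5}=1.3195\ldots$. The best previous upper bound on this rate was $1.337$, and previous lower bounds applied only to particular tests.

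## 1. INTRODUCTION

A rectilinear Steiner minimal tree joins a set $V$ of $n$ terminals in the plane by horizontal and vertical segments of least total length. Finding one is NP-hard [6]. The algorithm of Salowe and Warme [9], like its successors, works in two steps. It lists *candidate full sets*, the subsets of $V$ that might span a full component of an optimal tree, and it then searches for the best combination of candidates. Salowe and Warme use seven tests to keep the list short, and the first open problem in their conclusions asks for stronger conditions. Later conditions lowered the worst-case bound on the list from about $1.62^n$ to about $1.337^n$. We determine where this sequence of improvements must end.

The seven tests share one property. Each rejects a set because of its own shape or because certain other terminals are present, so a rejection remains valid when more terminals are added. We call such tests hereditary. The class has no limit on running time or on the number of terminals that a test may inspect.

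In Section 4, we construct terminal sets in general position on which $4^{\lfloor (n-1)/5\rfloor}$ subsets survive every sound hereditary test. Here "sound" means that the test never rejects a full set of an optimal tree. Each of these subsets spans a full component of an optimal tree once suitable terminals are added.

In Section 5, we show that the base $4^{1/5}$ can be attained. Five conditions, checkable in $O(n^3)$ time per tree, leave $O(n^3 4^{n/5})$ candidates on any input in general position. The conditions are justified in Section 5.1, their combinatorial consequences appear in Sections 5.2 and 5.3, and the count is made in Section 5.4. Sections 6 and 7 discuss the scope of the results.

## 2. TERMINOLOGY

Distances are rectilinear, and $length(N)$ is the total length of a set $N$ of segments. A terminal set is in *general position* if no two terminals share an $x$-coordinate or a $y$-coordinate. Throughout, $\lambda=4^{1/5}$.

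Splitting a Steiner tree at its terminals yields its *full components*. Following [9], a set $S$ is a *full set* if all its terminals are leaves in every Steiner minimal tree for $S$. It is a *full set with respect to* $V\supseteq S$ if, in addition, it is the terminal set of a full component of some Steiner minimal tree for $V$.

A *test* accepts or rejects each pair $(S,V)$ with $S\subseteq V$ and $V$ finite. It is *sound* if it accepts whenever $S$ is a full set with respect to $V$. It is *hereditary* if rejecting $(S,V)$ implies rejecting $(S,V')$ for every $V'\supseteq V$.

Call $S\subseteq V$ *extendable in* $V$ if $S$ is a full set with respect to some finite $V'\supseteq V$. Every sound hereditary test accepts all extendable sets. Conversely, the test that accepts exactly the extendable sets is sound and hereditary. Our problem is thus to count extendable sets.

We use two classical results.

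**Hanan's theorem** [7]. *Every terminal set has a Steiner minimal tree in the grid formed by the horizontal and vertical lines through its terminals.*

**Hwang's theorem** [8] (in the form of [9, Corollary 3]). *A full set of at least five terminals in general position has a Steiner minimal tree of the following form. Two terminals are joined by two perpendicular legs meeting in a corner. Every other terminal is joined by one perpendicular segment to the interior of a leg. The segments on one leg alternate between its two sides, and the other leg carries at most one segment.*

We call any tree of this form a *comb*. The leg with the alternating segments is the *spine*, and those segments are the *teeth*. We name a tooth by its terminal. The teeth cut the spine into *gaps*.

## 3. LITERATURE SURVEY

The tests of Salowe and Warme [9] are of three kinds. Two compare lengths with bottleneck distances in a minimum spanning tree, and these distances can only fall when terminals are added. Three require certain regions to be empty. The remaining two depend on $S$ alone. All are therefore hereditary.

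Few candidates survive on random inputs. Zachariasen [12] observed about $4n$, and Wulff-Nilsen [11] proved that the expected number of any fixed size is $O(n)$ under suitable empty-region tests.

The worst case is different. We omit polynomial factors from the following bounds. Ganley and Cohoon [5] obtained $1.62^n$ from the alternation in Hwang's theorem. Fößmeier and Kaufmann [3] imposed further conditions, called the surviving components *tree stars*, and placed their maximum number between $1.32^n$ and $1.38^n$. Fuchs, Kern, and Wang [4] showed that the exact rate for tree stars is about $1.357$. Two additional forbidden configurations reduce the number of candidates to $1.337^n$; see Wang [10].

This last improvement shows that a lower bound for one list of tests need not survive the next test. The base $1.32$ in [3] agrees with $\lambda$ to the digits quoted, so the new feature of our lower bound is that it holds against all sound hereditary tests. Our upper bound lowers $1.337$ to $\lambda$. As in [3–5], we fix a spine and count the possible sequences of teeth.

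Listing full sets is not the asymptotically fastest approach: Fomin et al. [2] find a rectilinear Steiner minimal tree in $2^{O(\sqrt n\log n)}$ time by other means. Our results concern the power of the tests.

## 4. THE LIMIT OF HEREDITARY TESTS

To make a set $S$ extendable, we tie each terminal of $V-S$ to a terminal of $S$ by a dense row of new terminals. Salowe and Warme [9, Theorem 1] use such rows to defeat monotonic iterative algorithms. Here the rows must be routed so that they create no shortcut.

### 4.1. Wires and Connectors

A *wire* is a tree of horizontal and vertical segments, possibly a single point. A *wiring* is a finite family of disjoint wires. We draw it on a finite grid that includes both lines through every end, bend, and branch point of a wire. A *slab* is the region between consecutive vertical grid lines, and a *band* is the region between consecutive horizontal ones. A *connector* is a set of grid edges whose union with the wires is connected.

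**Lemma 1.** *Let $F$ be a shortest connector for a wiring on a grid with rational coordinates. Suppose that $F$ is a tree that meets the wires exactly in its leaves. Then there is a terminal set $V'$, containing all grid vertices on the wires, such that $F$ is a full component of a Steiner minimal tree for $V'$.*

The proof is given in the Appendix.

Let $t_1,\ldots,t_r$ be grid vertices with increasing $x$-coordinates, no two consecutive ones strictly on the same side of the $x$-axis. Their *axis comb* consists of the axis from $x(t_1)$ to $x(t_r)$ and the perpendiculars from the $t_i$ to the axis. The *ray* of $t_i$ is the vertical half-line that starts at $t_i$ and points away from the axis. If $t_i$ is on the axis, its ray is $t_i$ alone.

A set $N$ of grid edges *follows* $t_1,\ldots,t_r$ if, for each $i<r$, it contains a path from the ray of $t_i$ to the ray of $t_{i+1}$ within $x(t_i)\le x\le x(t_{i+1})$. For example, a tree that contains the $t_i$ and has at most one edge across each slab follows them.

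**Lemma 2.** *Suppose that $N$ follows $t_1,\ldots,t_r$.*

1. *The vertical edges of $N$ have total length at least $\sum_{i<r}|y(t_i)|$, and also at least $\sum_{i>1}|y(t_i)|$.*
2. *If $t_r$ is on the axis, then $N$ is at least as long as the axis comb. If the lengths are equal, $N$ has exactly one edge across each slab between $t_1$ and $t_r$, and these edges have heights between $0$ and $y(t_1)$.*

*In particular, if $t_1$ and $t_r$ are both on the axis, equality holds only for the axis comb.*

*Proof.* Consider a level $y>0$ that is not a grid line. Pair each $t_i$ above this level, $i<r$, with its successor. The paths of these pairs have disjoint $x$-ranges, and each crosses the level. Negative levels are treated in the same way. Integrating over $y$ gives the first bound, and the second is symmetric. The inequality in part 2 follows because every slab between $t_1$ and $t_r$ is crossed.

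Suppose that equality holds. Then each such slab is crossed once, and no level has an extra crossing. Assume that a horizontal edge between $t_i$ and $t_{i+1}$ lies above a level $y>\max\{0,y(t_1)\}$. Pair the points above this level with their predecessors if their index is at most $i$, and with their successors otherwise. One of $t_i,t_{i+1}$ is below the level and belongs to no pair. The path from its ray to the horizontal edge gives an extra crossing, a contradiction. Edges below $\min\{0,y(t_1)\}$ are excluded similarly. ■

### 4.2. A Block with Four Patterns

Consider the points

$$z_0=(0,0),\quad z_1=(1,-100),\quad z_2=(8,9),$$
$$z_3=(17,-15),\quad z_4=(26,100),\quad z_5=(27,0).$$

Table I defines four wirings, called *patterns*. Each listed wire is a path through the given points. Every $z_i$ on no listed wire is a wire by itself. The grid of a pattern consists of the lines through the $z_i$ and the listed points. Let $F^*$ be the axis comb of $z_0$, the selected points, and $z_5$.

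**TABLE I. The four patterns**

| Pattern | Selected points | Wires | $length(F^*)$ |
|---|---|---|---|
| I | $z_1,z_2,z_3,z_4$ | none | 251 |
| II | $z_3,z_4$ | $[z_0,(0,9),z_2]$ and $[z_3,(17,-100),z_1]$ | 142 |
| III | $z_1,z_2$ | $[z_2,(8,100),z_4,(100,100),(100,-20),(22,-20),(22,-15),z_3]$ | 136 |
| IV | none | $[z_0,(0,9),z_2,(8,100),z_4]$ and $[z_5,(28,0),(28,-15),z_3,(17,-100),z_1]$ | 27 |

**Lemma 3.** *In each pattern, $F^*$ is the unique shortest connector.*

*Proof.* Clearly $F^*$ is a connector. Let $N$ be a shortest one. Call $-15<y<0$ the *lower band* and $0<y<9$ the *upper band*.

*Pattern I.* Crossing every slab and band once costs $227$, so at most $24$ more is available. If the lower band is crossed only once, deleting that edge leaves one subtree containing $z_1,z_3$ and another containing $z_0,z_5$. The slabs between $x=1$ and $x=17$ are then crossed twice. Likewise, if the upper band is crossed only once, the slabs between $8$ and $26$ are crossed twice.

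The extra cost is at least $25$ if both bands are crossed once, at least $16+9$ if only the lower one is, and at least $18+15$ if only the upper one is. Hence both bands are crossed twice, which uses all $24$. Every slab is crossed once, and Lemma 2 gives $N=F^*$.

*Pattern II.* The band $9<y<100$ must be crossed, at a cost of $91$. Thus $N$ cannot afford the band $-100<y<-15$, and it reaches the second wire only at $z_3$. It must cross the lower band and the slabs between $8$ and $27$, which leaves $17$ available. If it avoided the upper band, the path from $z_4$ to $z_5$ would use the first wire and would cross the slabs between $8$ and $26$ twice, at an extra cost of $18$. So it crosses the upper band, and only $8$ remains.

Consequently, the upper band and the slabs $8<x<17$ and $17<x<26$ are each crossed exactly once. The points $z_4$ and $z_5$ are then joined within $x\ge26$, using the only edge across the upper band. The path from $z_3$ to the first wire stays in $x\le17$, hence in $y\le0$, and so ends at $z_0$. This uses the remaining $8$. Now $N$ is a tree on $z_0,z_3,z_4,z_5$ with one edge across each slab, and Lemma 2 applies.

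*Pattern III.* The connector splits into trees, each joining some of $z_0,z_1,z_5$ to one point $w$ of the long wire. A tree is at least as long as half the perimeter of its bounding rectangle. Minimizing over $w$ gives the following lower bounds.

| Points joined to $w$ | $z_0$ | $z_1$ | $z_5$ | $z_0,z_1$ | $z_0,z_5$ | $z_1,z_5$ |
|---|---|---|---|---|---|---|
| Length at least | 17 | 101 | 20 | 117 | 36 | 126 |

The four ways of using more than one tree cost at least $138$, $137$, $137$, and $143$. So $N$ is one tree on $z_0,z_1,z_5,w$.

The rectangle of $z_0,z_1,z_5$ accounts for length $127$. If $y(w)\le-15$, then, as in Pattern I, either the lower band or the slabs between $1$ and $17$ are crossed twice, and the length is at least $142$. For every other $w$, the half perimeter is at least $136$, with equality only for $w=z_2$. Thus $w=z_2$, every slab between $0$ and $27$ is crossed once, and Lemma 2 applies.

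*Pattern IV.* On the first wire $x-y\le0$, with equality only at $z_0$. On the second wire $x-y\ge27$, with equality only at $z_5$. The segment $z_0z_5$ is therefore the only connector of length at most $27$. ■

### 4.3. Joining the Blocks

We place $m$ blocks in a row, each a much smaller reflected copy of its predecessor. Put $\theta=10^{-6}$ and $\epsilon=\theta^m/m^2$. Let $X_0=0$ and $X_{k+1}=X_k+27\theta^k$. For $0\le k<m$, define

$$\varphi_k(x,y)=\bigl(X_k+\theta^kx,\ (-\theta)^ky\bigr),\qquad b_k=\bigl(X_k,\ (-1)^k(k+1)\epsilon\bigr),$$

and let $b_m=(X_m,0)$. *Block* $k$ consists of $b_k$ and $\varphi_k(z_1),\ldots,\varphi_k(z_4)$. Let $V$ consist of the $m$ blocks and $b_m$. It has $5m+1$ terminals and is in general position.

Choose a pattern for each block, and let $L_k$ be the length listed in Table I for the pattern of block $k$. Let $S$ consist of $b_0,\ldots,b_m$ and the images of the selected points. Apart from $b_m$, the points of $S$ alternate between the two sides of the axis. Let $F$ be their axis comb, so that

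$$length(F)\le\sum_{k<m}\theta^kL_k+\theta^m .$$

We build wirings $\mathcal W_m,\ldots,\mathcal W_0$ in that order. Let $\xi_k$ be the largest $x$-coordinate in $\mathcal W_k$. The wiring $\mathcal W_m$ is the point $b_m$. To obtain $\mathcal W_k$, add to $\mathcal W_{k+1}$ the image under $\varphi_k$ of the pattern of block $k$, with two changes:

1. The wire at $\varphi_k(z_0)$ starts at $b_k$ instead.
2. In Patterns I–III, the one-point wire $\varphi_k(z_5)$ is omitted. In Pattern IV, the second wire starts at $(\xi_{k+1},0)$ and is merged with the wire already there.

By induction, $(\xi_k,0)$ lies on $\mathcal W_k$, so the second change makes sense. The wiring $\mathcal W_0$ covers $V$, each of its wires contains exactly one point of $S$, and $F$ meets the wires only in $S$. We use the grid through $V$ and the ends, bends, and branch points of the wires.

**Lemma 4.** *Every connector $N$ of $\mathcal W_0$ with $length(N)\le length(F)$ follows the points of $S$. Hence $F$ is a shortest connector.*

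*Proof.* Let $Q_k=[X_k,\xi_k]\times[-100\theta^k,100\theta^k]$. Let $N_k$ be the set of edges of $N$ in $Q_k$, and let $\Gamma_k=N_k\cup\mathcal W_k$. We show by induction that $\Gamma_k$ is connected and

$$length(N_k)\le\sum_{k\le j<m}\theta^jL_j+\theta^m. \tag{1}$$

This holds for $k=0$. Assume it for some $k<m$, and change coordinates by $\varphi_k^{-1}$. Then $length(N_k)<L_k+0.001$. Put $\delta=10^{-4}$. The grid lines in $Q_k$ are those of the pattern, together with lines satisfying $27<x\le27+\delta$ or $0<|y|\le\delta$.

Let $\rho$ move these extra lines onto $x=27$ and $y=0$. It takes $\mathcal W_k$ onto the wiring of the pattern, and the grid vertices that it takes to $z_5$ are exactly those of $Q_{k+1}$. Each edge either collapses to a point or becomes an edge of the pattern's grid, longer by a factor of at most $1/(1-\delta)$.

Thus $\rho(N_k)$ is a connector of the pattern. Its length, counted with multiplicity, is an integer less than $(L_k+0.001)/(1-\delta)<L_k+1$. By Lemma 3 it is $F^*$, with every edge covered once. The edges of $\Gamma_k$ that do not collapse therefore correspond one-to-one to the edges of the tree formed by $F^*$ and the wires of the pattern. So $\rho$ takes simple paths of $\Gamma_k$ to simple paths of this tree. There are three consequences.

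(a) A simple path of $\Gamma_k$ between two points of $Q_{k+1}$ stays in $Q_{k+1}$. Hence $\Gamma_{k+1}$ is connected.

(b) A simple path of $\Gamma_k$ between two points on the left side of $Q_k$ stays on that side. Any wire edges on it belong to the ray of $b_k$.

(c) Let $s,t$ be consecutive points of $S$, with $s$ in block $k$. A simple path of $\Gamma_k$ from $s$ to $t$ maps into $F^*$. While outside $Q_{k+1}$, it stays in $x(s)\le x\le x(t)$ and uses wire edges only on the ray of $s$. It enters $Q_{k+1}$ only if $t=b_{k+1}$, and then it enters through the left side.

By (c), the edges of $N_k$ outside $Q_{k+1}$ follow the points of $S$ in block $k$. They also cross all slabs between $0$ and $27$. By part 1 of Lemma 2, their length is at least $L_k$. This proves (1) for $k+1$ and completes the induction.

It remains to consider the path in (c) when $t=b_{k+1}$. After entering $Q_{k+1}$, it stays on the left side of $Q_{k+1}$, by (a) and by (b) for $k+1$. For $k+1=m$ this is immediate from (a), since $Q_m$ is a vertical segment. So $N$ follows all of $S$, and Lemma 2 gives $length(N)\ge length(F)$. ■

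**Theorem 1.** *For every $n\ge2$, there are $n$ terminals in general position with at least $4^{\lfloor (n-1)/5\rfloor}$ extendable subsets. Every sound hereditary test accepts all of these subsets.*

*Proof.* We first show that each set $S$ above is a full set. Every Steiner tree for $S$ in the grid is a connector. By Lemma 4 and Hanan's theorem, $F$ is a Steiner minimal tree for $S$.

Suppose that a terminal $t$ is not a leaf in some Steiner minimal tree for $S$. Split that tree at $t$ and apply Hanan's theorem to the pieces. This gives a Steiner minimal tree $N$ in the grid in which $t$ is not a leaf. By Lemmas 4 and 2, $N$ has one edge across each slab between $b_0$ and $b_m$, at a height in $[0,\epsilon]$.

A terminal other than $b_0$ and $b_m$ has its $y$-coordinate outside $[0,\epsilon]$. It meets no horizontal edge, and a vertical edge leading away from the axis would be a dead end, so it is a leaf. The vertical lines through $b_0$ and $b_m$ each meet only one horizontal edge, so these terminals are also leaves. This contradicts the choice of $t$.

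Lemmas 1 and 4 now show that $S$ is extendable in $V$. The $4^m$ choices of patterns give distinct sets, which proves the theorem for $n=5m+1$. For other $n$, take $m=\lceil (n-1)/5\rceil$ and delete the surplus terminals from among $\varphi_0(z_1),\ldots,\varphi_0(z_4)$. The $4^{m-1}$ sets that use Pattern IV in block $0$ remain extendable. ■

## 5. CONDITIONS THAT REACH THE LIMIT

In this section, $V$ is any set of $n$ terminals in general position.

### 5.1. Five Restrictions

Let $F$ be a comb on a subset of $V$. Choose coordinates so that its spine lies on the $x$-axis. For a terminal $p$, write $x_p$ for its $x$-coordinate and $h_p$ for its distance from the axis. We say that $p$ is *over* the spine, or over a gap, if its projection on the axis is interior to that segment. Terminals on either side of the axis are included. A terminal is *lower* than another if it is closer to the axis.

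Call $F$ *admissible* if it satisfies the following conditions.

**C1.** If $t$ is a tooth and $p$ is a lower terminal over the spine on the same side, then $|x_p-x_t|\ge h_p$.

**C2.** If $t$ is a tooth, no lower terminal on the same side is over a gap adjacent to $t$.

**C3.** Let $e$ be a gap, and let $F_L$ and $F_R$ be the left and right components of $F-e$. Then $V$ has a partition $V_L,V_R$ such that $V_L\cup F_L$ and $V_R\cup F_R$ are at distance at least $length(e)$.

**C4.** Let $p$ be a terminal over the spine that is not a tooth. Walk along the spine from the projection of $p$, each step going to the next tooth or end. In at least one of the two directions, the walk reaches an end of the spine or a tooth of length at most $h_p$, using only steps of length at most $h_p$.

**C5.** If $t_1,\ldots,t_6$ are consecutive teeth, in either direction, and $h_{t_1}<h_{t_3}<h_{t_5}$, then
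$$|x_{t_5}-x_{t_1}|\ge h_{t_1}+h_{t_3}+\min\{h_{t_2},h_{t_4},h_{t_6}\}.$$

Condition C1 is part of [9, Theorem 6], and C2 is the known empty-rectangle condition [3, 12]. Condition C3 is a form of the bottleneck test, and C5 is a special case of requiring $F$ to be a shortest tree for its own terminals. Condition C4 expresses that an omitted terminal has to be connected somewhere.

For each gap, C3 is a connectivity question in the graph that joins objects at distance less than $length(e)$. All five conditions can thus be checked in $O(n^3)$ time.

**Lemma 5.** *If $S$ is extendable in $V$ and $|S|\ge5$, then $S$ has an admissible comb.*

*Proof.* Take a Steiner minimal tree for some $V'\supseteq V$ with a full component on $S$, and let $F$ be a comb given by Hwang's theorem. The rest of the tree joins each $p\in V$ to one terminal of $S$, which we call the *anchor* of $p$. (This device is used in the proof of [9, Theorem 4].) No network shorter than $F$ can connect $S$, even when every terminal is joined to its anchor for free.

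Let $t$ be a tooth and $p$ a lower terminal over the spine on the same side. The anchor of $p$ is not $t$, since otherwise the perpendicular from $p$ to the spine could replace the tooth. So the part of the tooth within distance $h_p$ of the axis can be replaced by a horizontal segment from $p$. This gives C1.

Suppose further that $p$ is over the gap to the right of $t$. If its anchor is beyond that gap, the same horizontal segment can replace the gap, and it is shorter. Otherwise, the anchor is to the left of $t$. Consider the rectangle with opposite corners $p$ and $(x_t,0)$, and replace its two sides in $F$ by its other two sides. The length is unchanged, and the gap to the left of $t$ can now be deleted. Both cases are contradictions, so C2 holds by symmetry.

For C3, partition the terminals according to the component of $F-e$ that contains their anchors. A shorter link between the two sides could replace $e$.

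For C4, add the perpendicular from $p$ to the spine and walk toward the anchor of $p$. Any one step of the walk can then be deleted. If the anchor is a tooth, that tooth can be deleted instead. If it is not, the walk reaches an end of the spine. None of the deletable segments can be longer than $h_p$.

For C5, let $g=\min\{h_{t_2},h_{t_4},h_{t_6}\}$. Move the spine between $t_2$ and $t_6$ a distance $g$ toward the even teeth, and shorten $t_4$ by $g$. Join the terminal $t_1$ horizontally to the tooth $t_3$, and the terminal $t_3$ horizontally to the tooth $t_5$. These two teeth can then be shortened by $h_{t_1}$ and $h_{t_3}$. The added length is $|x_{t_5}-x_{t_1}|$, and it cannot be less than the saving. ■

### 5.2. Jumps

Fix a spine, a first tooth, and a last tooth, and consider all admissible combs having them. Number the terminals that are teeth of at least one of these combs $1,\ldots,M$, from left to right.

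These terminals alternate between the two sides. Indeed, if two consecutive ones were on the same side, a comb having the higher one as a tooth would violate C2. By C1,

$$x_{p+2}-x_p\ge\min\{h_p,h_{p+2}\}. \tag{2}$$

Let $\sigma_p$ be $+$ if $h_p<h_{p+2}$, and $-$ otherwise. If $i<j$ are consecutive teeth of one of the combs, then $j-i$ is odd. When $j-i\ge3$, we call $(i,j)$ a *jump*. By C2, for $i<p<j$,

$$h_p>h_i\ \text{ if } p\equiv i,\qquad h_p>h_j\ \text{ if } p\equiv j \pmod 2. \tag{3}$$

In particular, $\sigma_i=+$ and $\sigma_{j-2}=-$. The *word* of the jump is $\sigma_i\cdots\sigma_{j-2}$.

For each jump, fix a comb containing it and a partition given by C3. If $i<p<j$ and $p\in V_L$, the distance from $p$ to $(x_j,0)$ shows that $h_p\ge x_p-x_i$. If $p\in V_R$, then likewise $h_p\ge x_j-x_p$. Together with (2), this gives, for $i<p<j-2$,

$$\sigma_p=+\ \Longrightarrow\ p\in V_L\ \text{ and }\ x_p-x_i\le h_p<x_j-x_p . \tag{4}$$

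Such a $p$ is thus left of the midpoint of the jump. Symmetrically, $\sigma_p=-$ puts $p+2$ right of the midpoint.

**Lemma 6.** *The word of a jump is $(+)^a(-)^b$ or $(+)^a(-)(+)(-)^b$, with $a,b\ge1$.*

*Proof.* Suppose that $\sigma_p=-$ and $\sigma_q=+$ occur in the word, with $p<q$. Then $i<p<q<j-2$. The midpoint lies between $x_q$ and $x_{p+2}$ in that order, so $q=p+1$. The only words that begin with $+$, end with $-$, and have this property are those listed. ■

Call $c$ a *peak* if $\sigma_c=+$ and $\sigma_{c+1}=-$. The jump $(i,j)$ *covers* $c$ if $i\le c$ and $j\ge c+3$. By Lemma 6, a jump covers either one peak or two peaks $c,c+2$. In the second case, we call these peaks *twins*.

**Lemma 7.** *No peak has two twins.*

*Proof.* Otherwise, shift the indices so that the three peaks are $0,2,4$. No jump covers three peaks, so there are jumps $(i,5)$ with $i\le0$ and $(2,j)$ with $j\ge7$.

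Consider the comb and the partition for $(i,5)$. Since $\sigma_5=-$, the tooth after $5$ is $6$. If $4\in V_L$, its distance to the longer tooth $6$ gives
$$x_6-x_4\ge x_5-x_i .$$
If $4\in V_R$, we use $2\in V_L$, which holds by (4), and $h_4\le x_6-x_4$, which holds by (2). These give
$$x_6-x_2>(x_4-x_2)+(h_4-h_2)\ge x_5-x_i .$$
In both cases $x_6-x_2>x_5-x_i$, and so $x_6-x_5>x_2-x_1$.

The mirror-image argument, applied to $(2,j)$, gives $x_2-x_1>x_6-x_5$, a contradiction. ■

### 5.3. Groups of Jumps

By Lemma 7, the jumps fall into disjoint nonempty *groups*. A group consists of all jumps covering a given peak $c$ that has no twin, or of all jumps covering at least one of two twins $c,c+2$. Its *center* is $(c+1,c+2)$ in the first case and $(c+2,c+3)$ in the second.

Every jump of a group contains the center, and at least one extends beyond it at both ends. A comb therefore uses at most one jump from each group. The *options* of a group are its jumps and its center, where the center stands for using no jump.

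Let $l$ and $r$ be the smallest start and the largest end in a group. If $l'$ is the smallest start in a later group, then

$$l'\ge r-1. \tag{5}$$

To see this, associate with each peak the maximal run of $+$ ending there and the maximal run of $-$ that follows. These stretches are disjoint, and the word of a jump lies in the stretches of the peaks it covers. Hence $r-2<l'$. We say that the two groups *overlap* if equality holds in (5).

Let $G(s)=\lfloor (s+1)^2/4\rfloor$.

**Lemma 8.** *For each group, $r-l=2w+1$ for an integer $w\ge1$. Its options can be divided into layers, each lying strictly inside the next at both ends, with the following property. If layer $\nu$ has $p_\nu$ distinct starts and $q_\nu$ distinct ends, and $s_\nu=p_\nu+q_\nu-1$, then it has at most $p_\nu q_\nu\le G(s_\nu)$ options, and $\sum_\nu s_\nu\le w+1$.*

*Proof.* Let $(i,j)$ and $(i',j')$ be options with $i<i'$ of different parities. Then $j\ne j'$, and $i'<j$ because both options contain the center. If $j<j'$, then (3) gives both $h_j<h_{i'}$ and $h_{i'}<h_j$. So $j'<j$, and the options are strictly nested.

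Sort the options by $j-i$, and take as layers the maximal runs whose starts have the same parity. The outermost layer attains both $l$ and $r$, so $r-l$ is odd. The starts of layer $\nu$ span at least $2p_\nu-1$ indices, and its ends span at least $2q_\nu-1$. All these ranges are disjoint subsets of $\{l,\ldots,r\}$, which has $2w+2$ elements. ■

We call $w$ the *width* of the group. A group of width $1$ consists of one jump $(l,l+3)$ and is called *short*. A group is *exceptional* if, with $l$ shifted to $0$, its jumps are

$$(1,4),\quad(3,6),\quad(1,6),\quad(0,7).$$

Exceptional groups would spoil the count if their neighbors were unrestricted. Conditions C4 and C5 are needed only for the next lemma.

**Lemma 9.** *On at least one of its two sides, an exceptional group overlaps either no group or a short group.*

*Proof.* By (3), $h_0<h_6$ and $h_7<h_1$. It follows that $h_0<h_1$ or $h_7<h_6$. By symmetry, assume the former. Then (3) gives

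$$h_0<h_1<h_3<h_5,\qquad h_0<\min\{h_2,h_4,h_6\}.$$

We claim that no jump $(i,1)$ has $i\le-4$. Suppose that a comb contains such a jump, and apply C4 to the terminal $0$. By (2) and (3), the first step to the left has length

$$x_0-x_i>x_{-1}-x_{-3}\ge\min\{h_{-3},h_{-1}\}>h_1>h_0 .$$

So the walk goes to the right. It cannot stop at any of $1,\ldots,6$. A jump starting at one of these terminals $s$ would have length greater than $x_{s+2}-x_s\ge h_s>h_0$. Hence $1,\ldots,6$ are consecutive teeth, and the gaps between them have length at most $h_0$.

Applying (4) to the jump $(0,7)$ gives $h_3\ge x_3-x_0>x_3-x_1$. Therefore,

$$x_5-x_1<h_3+2h_0<h_3+h_1+\min\{h_2,h_4,h_6\},$$

contrary to C5. This proves the claim.

Now suppose that a group overlaps ours on the left. Its largest end is $1$, and by the claim its only jump ending there is $(-2,1)$. Every jump covering the peak $-2$ belongs to this group and ends at $1$ or later, so it equals $(-2,1)$. That peak thus has no twin, and the group is short. ■

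### 5.4. The Number of Candidate Full Sets

A *chain* is a maximal sequence of groups, each overlapping the next. A *selection* chooses one option from each group, without choosing both an option that ends at the largest end of one group and an option that starts at the smallest start of the next. Each comb determines a selection in every chain.

We use $\lambda^5=4$ and the values

$$\lambda\approx1.3195,\quad\lambda^2\approx1.7411,\quad\lambda^4\approx3.0314,\quad\lambda^6\approx5.2780,\quad\lambda^8\approx9.1896 .$$

**Lemma 10.** *A chain of total width $W$ has at most $\lambda^{2W+1}$ selections.*

*Proof.* Consider a final part of the chain, of total width $W'$. Let $u\lambda^{2W'}$ be its number of selections. Let $v\lambda^{2W'}$ be the number in which the first option does not start at the smallest start of its group. Thus $v\le u$. For the empty part, put $u=v=1$.

We prove two statements by adding groups on the left.

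(i) We have $u\le\lambda$ and $u+v\le2$, unless the part begins with an exceptional group followed by a group that is not short. In that case, $u\le1.13$ and $v\le1$.

(ii) If the part is empty or begins with a short group, then $8u+v\le10.5$.

Both hold for the empty part. Add a group of width $w$ with $\tau$ options, and let $u',v'$ be the new values. By Lemma 9, the special case of (i) can hold for the old part only if the added group is short. In Cases 2–5, we may therefore assume $u\le\lambda$ and $u+v\le2$.

*Case 1: The group is short.* Here $u'=(u+v)/\lambda^2$ and $v'=u/\lambda^2$. In the ordinary case of (i), $u'\le1.149$ and $v'\le0.758$. In the special case, $u'\le1.224$ and $v'\le0.650$. Both pairs satisfy (i) and (ii).

*Case 2: There is one layer.* Let it have $p$ starts and $q$ ends. Then $p,q\ge2$ and $w\ge p+q-2$. The options with a given start contribute at most

$$(q-1)u+v\le(q-2)\lambda+2\le2\lambda^{2q-4},$$

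where we used $1+\lambda/2<\lambda^2$. Since $5/3<\lambda^2$, we also have $p\le2\lambda^{2p-4}$ and $2p-1\le3\lambda^{2p-4}$. All $p$ starts count toward $u'$, and $p-1$ count toward $v'$. Hence

$$u'\le4/\lambda^4=\lambda,\qquad u'+v'\le6/\lambda^4<2 .$$

*Case 3: There are several layers, $w\ge2$, and $(w,\tau)\ne(3,5)$.* The sequence $G$ is convex, with $G(0)=0$ and $G(1)=1$, so Lemma 8 gives $\tau\le G(w)+1$. At least one option ends at $r$, and at least one starts at $l$. Thus

$$\lambda^{2w}u'\le(\tau-1)u+v\le(\tau-2)\lambda+2,$$
$$\lambda^{2w}(u'+v')\le(2\tau-2)u+v\le(2\tau-3)\lambda+2 .$$

For $w=2,3,4$, the largest values of $\tau$ in this case are $3,4,7$. The first bounds are then below $3.32$, $4.64$, and $8.60$, each less than $\lambda^{2w+1}$. The second bounds are below $5.96$, $8.60$, and $16.52$, each less than $2\lambda^{2w}$.

For $w\ge5$, we have $G(w)+1\le\lambda^{2w-1}$. Indeed, $10<\lambda^9$, and the left side grows by a factor less than $3/2$ at each step. So $v'\le u'\le\tau\lambda^{1-2w}\le1$.

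If there are several layers and $(w,\tau)=(3,5)$, Lemma 8 forces exactly two layers. One has a single option, and the other has two starts, two ends, and four options. This leaves two cases.

*Case 4: The layer with four options is the outer one.* Then $\lambda^6u'=3u+2v\le\lambda+4<\lambda^7$ and $\lambda^6(u'+v')=5u+3v\le2\lambda+6<2\lambda^6$.

*Case 5: The layer with four options is the inner one.* The group is exceptional. We have

$$u'=\frac{4u+v}{\lambda^6}\le\frac{3\lambda+2}{\lambda^6}<1.13,\qquad v'=\frac{4u}{\lambda^6}\le1 .$$

If the old part is empty or begins with a short group, (ii) also gives $u'+v'\le10.5/\lambda^6<2$.

This proves (i) and (ii). In every case $u\le\lambda$, which is the assertion. ■

**Theorem 2.** *A set of $n$ terminals in general position has $O(n^3 4^{n/5})$ admissible combs, and hence $O(n^3 4^{n/5})$ extendable subsets.*

*Proof.* Fix a spine and the first and last teeth, as in Section 5.2. The remaining teeth are determined by the jumps. A chain of total width $W$ covers exactly $2W+1$ of the $M-1$ intervals $(p,p+1)$. By (5), different chains cover different intervals. Lemma 10 therefore allows at most $\lambda^{M-1}$ sequences of teeth.

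If the ranks of the first and last teeth in the $x$-order of $V$ differ by $d$, then $M-1\le d$. A fixed spine thus carries at most $\sum_{d<n}(n-d)\lambda^d=O(\lambda^n)$ sequences. There are $O(n^2)$ choices for the two legs and $O(n)$ choices for the possible segment on the second leg. The claim about extendable sets follows from Lemma 5, since only $O(n^4)$ subsets have fewer than five terminals. ■

**Corollary 1.** *Let $f(n)$ be the largest number of subsets that survive all sound hereditary tests, over sets of $n$ terminals in general position. Then $\lim_{n\to\infty} f(n)^{1/n}=4^{1/5}$.*

## 6. REMARKS ON SCOPE

Theorem 1 places the comb $F$ itself in an optimal tree. It therefore also applies to hereditary tests that examine a particular tree on $S$. After scaling, the terminals of $V$ have integer coordinates of $O(n)$ bits.

The supersets $V'$ are large and are not in general position. The lower bound thus uses soundness on all terminal sets, as defined in Section 2. It makes no claim about rules that discard some optimal components in order to break ties.

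The lower bound also does not cover rules that rely on the absence of other terminals. For example, the pruning of Cockayne and Hewgill [1] can discard a candidate for lack of compatible partners, and new terminals may supply such partners.

## 7. CONCLUSIONS

For inputs in general position, five elementary conditions give the smallest worst-case exponential rate that any sound hereditary test can give. Further empty regions, better bottleneck bounds, and even an exact optimality test for each candidate can improve the worst-case count by at most a polynomial factor. A sound test with a smaller base must use the fact that the given terminals are all the terminals.

Two questions remain. First, the bounds of Theorems 1 and 2 differ by a factor of order $n^3$. Second, the construction uses exponentially different scales, and we do not know whether the rate is still $4^{1/5}$ when the coordinates are integers bounded by a polynomial in $n$.

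## APPENDIX: REPLACING WIRES BY TERMINALS

We prove Lemma 1. Scale the grid so that its coordinates are integers, and let $V'$ be the set of all lattice points on the wires. By Hanan's theorem, $V'$ has a Steiner minimal tree made of unit lattice edges within the bounding rectangle of the grid. Choose one, $T$, with as many unit wire edges as possible.

Suppose that a unit wire edge is missing from $T$. Adding it creates a cycle. The wires contain no cycle, so some edge of this cycle is not a wire edge. Deleting that edge gives an equally short tree with more wire edges, a contradiction. Hence $T$ consists of all the wires and a set $N$ of other lattice edges.

We move $N$ onto the original grid. Between two consecutive vertical grid lines, choose a unit slab crossed by the fewest edges of $N$. Move the intermediate lattice lines on its left onto the left grid line, and those on its right onto the right grid line. This maps each wire onto itself, preserves connectivity, and does not increase the length of $N$. Doing this for every slab and band yields a connector. So $length(N)\ge length(F)$.

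The union of $F$ and the wires is therefore a connected network on $V'$ that is no longer than $T$, and so it is a Steiner minimal tree. Since $F$ meets the wires exactly in its leaves, it is a full component of that tree. ■
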